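# A THREE-QUARTERS LAW FOR THE DETERMINATION-BASED CORRELATION COEFFICIENT ON ALMOST EVERY NOISY ELLIPSE

Claude

*Autonomous unpublished manuscript*

The determination-based correlation coefficient (DBCC) has two descriptions. It is the share of variance explained by the predictor and a latent branch, and it has also been written as a supremum of Pearson correlations in which the branch label is a function of the response alone. We ask how far apart these descriptions are. We take a smooth closed curve of positive curvature, sampled with a continuous positive density, add Gaussian noise of standard deviation $\sigma$ to the response, and allow two labels. The first description leaves a residual variance $\sigma^2$. The second leaves a residual of that order only if the leftmost and rightmost points of the curve have equal height. Otherwise its residual is comparable to the cost of a shortest route in the billiard of horizontal and vertical chords. This cost has order $\sigma\log(1/\sigma)$ if the billiard is Morse–Smale. If the rotation number is of Roth type, the residual is $\sigma^{3/4+o(1)}$, and we find its exact first-order asymptotics. For an ellipse sampled uniformly in the angle, with Pearson correlation $\rho$, the noise-free supremum is less than one exactly when $\arccos(\rho)/\pi$ is a rational number with odd denominator. If $\rho$ is drawn from a density, the normalised gap between the two descriptions has a non-degenerate limit law.

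*Key words and phrases:* dependence measure, coefficient of determination, multivalued dependence, quantisation with side information, chess billiard, Diophantine approximation.

2020 *Mathematics Subject Classification:* 62H20, 94A29, 37E10, 11K60.

## Introduction

The correlation ratio cannot see a circle, because the conditional mean of the response is constant. Holdovanskyi and Alieksieiev [5] address this by conditioning on a latent branch $Z$ as well as on the predictor. Their coefficient is

$$\eta^2_{\rm gen}=1-\frac{\mathbb E[\operatorname{Var}(Y\mid X,Z)]}{\operatorname{Var}(Y)},$$

and closed curves and ellipses are its motivating examples. To place it among other dependence measures, they identify it in [5, Section 5.3], without proof, with

$$\theta^2=\sup_{f,h}\ \operatorname{Corr}^2\big(f(X,h(Y)),\,Y\big),$$

where $h$ sorts the values of $Y$ into branches.

The two expressions use different information, since $h$ does not see $X$. On a circle this hardly matters, as the sign of $Y$ nearly reveals the branch. On a tilted ellipse, some heights occur on both the upper and the lower arc. A label can still be useful there, provided the two points above almost every $x$ receive different labels. This leads to our question: *how much of the DBCC of a closed curve can a two-valued label of the response recover?*

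The answer depends on arithmetic. Let $X=\cos\pi S$ and $Y=\cos\pi(S+\alpha)+\sigma\varepsilon$, with $S$ uniform on $[0,2]$ and $\varepsilon$ an independent standard normal variable. The noise-free Pearson correlation is $\rho=\cos\pi\alpha$. We prove that for almost every $\rho$, as $\sigma\to0$,

$$\eta^2_{\rm gen}-\theta^2\ \sim\ \min_{q\ge1}\Big\{\frac{8\kappa}{\pi^2}(1-\rho^2)^2\,q\,\sigma\log\frac1\sigma+\frac{4}{3\pi}(1-\rho^2)\,|T_q(\rho)|^3\Big\}=\sigma^{3/4+o(1)}.\tag{1}$$

Here $T_q$ is the Chebyshev polynomial, $\Phi$ is the standard normal distribution function, and

$$\kappa=\int_0^\infty\frac{\Phi(-z)}{1+\Phi(-z)}\,dz\approx0.312.$$

Formula (1) is a case of a result for smooth ovals with two labels and Gaussian noise in the response. For all of them $1-\eta^2_{\rm gen}\asymp\sigma^2$, whereas $1-\theta^2$ is governed by a circle map attached to the curve. The terms in the following table are defined in Sections 2, 4 and 5.

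| Oval | Order of $1-\theta^2$ |
|---|---|
| not tilted, for example a circle | $\sigma^2$ |
| linearisable, rational rotation number with even denominator $\ge4$ | $\sigma$ |
| Morse–Smale | $\sigma\log(1/\sigma)$ |
| rotation number of Roth type | $\sigma^{3/4+o(1)}$ |
| badly approximable rotation number | $(\sigma\log(1/\sigma))^{3/4}$ |
| linearisable, rational rotation number with odd denominator | $1$ |

Section 1 discusses earlier work and Section 2 sets up the model. Section 3 reduces the optimisation over all Borel labels to a shortest-route problem. Sections 4 and 5 solve that problem for hyperbolic billiards and for rotations. Section 6 specialises to ellipses, and Section 7 concludes.

## 1 Related Works

Choosing $h$ is a one-bit scalar version of source coding with side information at the decoder [17]. Witsenhausen [16] showed that error-free coding amounts to colouring a graph of confusable values. Zero-delay and one-shot versions are studied in [7, 14]. In particular, Ülger and Erkip [14] give entropy–distortion bounds for a uniform source with quantised or noisy side information. We know of no earlier small-noise asymptotics for a pair concentrated near a closed curve.

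Our graph is generated by the chess billiard, which goes back to John [6]; see Nogueira and Troubetzkoy [11] and Dyatlov, Wang and Zworski [3]. The graph of an irrational rotation has no measurable two-colouring, although Rokhlin's lemma gives colourings with an arbitrarily small defect; see [2, 8]. Weiß [15] studies how much of the circle a Rokhlin tower can cover when its base consists of few intervals. These results concern colourings and towers without noise. Here the noise charges for every change of colour, and we determine the optimal balance between this charge and the defect, including the constants.

Several tools are borrowed. The parity argument of Lemma 3.1 is a continuous version of Hadlock's duality for planar cuts [4]. Lemma 3.3 combines the Gaussian gradient bound of Bakry and Ledoux [1] with the level-set method for phase transitions [10]. We also use the Herman–Yoccoz theorem [18] and the equidistribution of expanding horocycles [9, 13].

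## 2 The Model and the Loss of a Label

### 2.1 Setup and Assumptions

The following assumptions hold throughout.

**(A1)** *Curve.* $\mathcal C$ is an *oval*, that is, a $C^\infty$ simple closed plane curve of positive curvature.

**(A2)** *Design.* $(X,M)$ is a random point of $\mathcal C$ with a continuous positive density with respect to arc length.

**(A3)** *Noise.* $Y=M+\sigma\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $(X,M)$.

The branch $Z$ records whether $(X,M)$ lies on the upper or the lower arc, so $\eta^2_{\rm gen}=1-\sigma^2/\operatorname{Var}(Y)$. A *label* is a Borel map $h:\mathbb R\to\{-1,1\}$. Rényi's formula for the correlation ratio [12] gives

$$\theta^2=1-\frac{R(\sigma)}{\operatorname{Var}(Y)},\qquad R(\sigma)=\inf_h\mathbb E[\operatorname{Var}(Y\mid X,h(Y))].$$

Limits are taken as $\sigma\to0$, and $\Lambda=\log(1/\sigma)$. The positive constants $c,C$, and those implied by $\asymp$, may depend on the law of $(X,M)$ but not on $\sigma$ or $h$.

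Let $\mathbb T=\mathbb R/2\mathbb Z$, $\langle s\rangle=\operatorname{dist}(s,2\mathbb Z)$ and $\|s\|=\operatorname{dist}(s,\mathbb Z)$. We call $\langle\cdot\rangle:\mathbb T\to[0,1]$ the *folding* map.

Exchanging the ends of vertical chords, or of horizontal chords, defines a smooth involution of $\mathcal C$ [3, Section 2.1]. Averaging arc length with its image under the vertical involution gives a regular parametrisation $(x(s),y(s))$, $s\in\mathbb T$, with $x(-s)=x(s)$. The vertical tangents are at $s=0$ and $s=1$. Let $p$ be the density of the parameter.

Write $s^*$ for the horizontal partner of $s$. The fixed points $\xi_0,\xi_1$ of this involution are the points with horizontal tangent. The *billiard map* is the diffeomorphism $F(s)=-s^*$. Each of the two involutions conjugates $F$ to $F^{-1}$.

**Definition 2.1.** *The oval is* tilted *if $y(0)\ne y(1)$, or equivalently if $F(0)\neq1$.*

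### 2.2 The Loss of a Label

Put $\mathcal E(h)=\mathbb E[\operatorname{Var}(M\mid X,h(Y))]$ and $\mathcal E^*(\sigma)=\inf_h\mathcal E(h)$. Orthogonal projections are contractions, so

$$\big|\sqrt{R(\sigma)}-\sqrt{\mathcal E^*(\sigma)}\big|\le\sigma.\tag{2}$$

The function $H(a,b)=ab/(a+b)$, with $H(0,0)=0$, is non-decreasing, concave and homogeneous of degree one on $[0,\infty)^2$. Define

$$\Delta(s)=y(s)-y(-s),\qquad \ell(s,\omega)=\Delta(s)^2H\big(\omega p(s),p(-s)\big),\qquad w(s)=\ell(s,1).$$

The function $w$ is even, and $\ell(s,\omega)\asymp\omega\|s\|^2$ for $0\le\omega\le1$. Consequently $\int_Dw\ge c|D|^3$ for every Borel set $D\subset\mathbb T$, where $|D|$ is Lebesgue measure.

**Lemma 2.1.** *Let $u(v)=\mathbb P(h(v+\sigma\varepsilon)=1)$, $u_\pm=u(y(\pm s))$ and $p_\pm=p(\pm s)$. Then $\mathcal E(h)=\int_0^1L(s)\,ds$, where $L$ is the even function*

$$L(s)=\Delta(s)^2\big[H(p_+u_+,p_-u_-)+H(p_+(1-u_+),p_-(1-u_-))\big].$$

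*Moreover:*

(a) $\ell(s,\min\{u_+,1-u_+\})\le L(s)\le w(s)$;

(b) *$L(s)\ge\gamma w(s)$ if $u_+,u_-\ge\gamma$, or if $1-u_+,1-u_-\ge\gamma$;*

(c) *$L(s)\le\ell(s,1-u_+)+\ell(-s,u_-)$, and likewise with $u$ and $1-u$ exchanged.*

*Proof.* Given $X=x(s)$ and the label, $M$ takes the values $y(\pm s)$. Two masses $a,b$ at distance $|\Delta|$ contribute $\Delta^2H(a,b)$ to the expected variance, which gives the formula.

As a function of $u_-$, the quantity $L$ is concave, with values $\ell(s,1-u_+)$ at $0$ and $\ell(s,u_+)$ at $1$. This proves the first inequality in (a). The second is the superadditivity of $H$. Parts (b) and (c) follow from monotonicity and homogeneity. □

Let $V=(\min y,\max y)$. For $v\in V$ put

$$d(v)=\operatorname{dist}(v,\partial V)^{1/2},\qquad \lambda(v,\omega)=\sum_{s:\,y(s)=v}\frac{\ell(s,\omega)}{|y'(s)|}.$$

Positive curvature gives $|y'(s)|\asymp d(y(s))$. On a tilted oval $s$ and $s^*$ cannot both belong to $\{0,1\}$, so $\|s\|+\|s^*\|\ge c$. Therefore, for tilted ovals,

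$$\lambda(v,\omega)\asymp\omega/d(v),\qquad 0\le\omega\le1.\tag{3}$$

## 3 Labels as Routes of a Billiard

### 3.1 Routes and Defects

**Definition 3.1.** *A* route *is a finite sequence of steps leading from $0$ to $1$ in $\mathbb T$. Each step is of one of two kinds.*

- *A* walk *traverses an arc. Its cost is the integral of $w$ over the arc.*
- *A* hop *passes between $s$ and $F(s)$, in either direction, where $v=y(s)\in V$. Its* level *is $v$ and its cost is $\sigma/d(v)$.*

*Let $\mathcal D(\sigma)$ be the infimum of the total cost over all routes.*

A *step label* has the form $g(v)=\pm\prod_{k=1}^n\operatorname{sign}(v-v_k)$ with $v_k\in V$. Its *defect* is

$$D=\{s\in(0,1):g(y(s))=g(y(-s))\}.$$

Statements about defects are understood up to finite sets.

**Lemma 3.1.** (i) *For a step label with distinct jumps $v_k$, there is a route that hops at most once at each level $v_k$ and at no other level, and whose walks fold isometrically onto disjoint subintervals of $D$.*

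(ii) *For a route with hop levels $v_1,\dots,v_n$, the defect of $\prod_k\operatorname{sign}(v-v_k)$ is contained in the union of the folded walks.*

*Proof.* For $v=y(s)\in V$, let $I(v)$ be the interval between $\langle s\rangle$ and $\langle s^*\rangle=\langle F(s)\rangle$. By convexity, a point $s'\in(0,1)$ is interior to $I(v)$ exactly when $v$ lies strictly between $y(s')$ and $y(-s')$. Hence

$$\mathbf 1_D+\sum_k\mathbf 1_{I(v_k)}\equiv\mathbf 1_{[0,1]}\pmod 2.\tag{4}$$

(i) Form a multigraph with one edge joining the endpoints of each $I(v_k)$, and one joining the endpoints of each component interval of $D$. Comparing the jumps of the two sides of (4) shows that $0$ and $1$ are the only vertices of odd degree. They are therefore joined by a simple path.

Lift this path to $\mathbb T$, starting at $0$. An edge coming from $D$ lifts to a walk. Suppose an edge $I(v)$ is entered at $\langle s\rangle$, where $y(s)=v$. The current point is then $s$ or $-s=F(s^*)$, and we hop to $F(s)$ or to $s^*$, respectively. Both hops have level $v$, and both end at a point that folds to $\langle s^*\rangle$.

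(ii) To each step attach the indicator of the interval between its folded endpoints. Modulo $2$, these indicators sum to $\mathbf 1_{[0,1]}$. The hops contribute the intervals $I(v_k)$, so by (4) the walks contribute $\mathbf 1_D$. □

### 3.2 The Effect of Noise

**Lemma 3.2.** *For $\sigma>0$, a step label satisfies $\mathcal E(g)\le\int_Dw+\sum_kJ(v_k)$, where*

$$J(v_*)=\int_V\lambda\big(v,\Phi(-|v-v_*|/\sigma)\big)\,dv\le\frac{C\sigma}{d(v_*)}.$$

*Proof.* The probability that $g(v+\sigma\varepsilon)\ne g(v)$ is at most $\sum_k\Phi(-|v-v_k|/\sigma)$. Use Lemma 2.1(a) on $D$ and Lemma 2.1(c) off $D$. Since $\ell(s,\cdot)$ is non-decreasing and subadditive, the change of variable $v=y(s)$ gives the first claim.

For the second, note that $\lambda(v,\omega)\le C\omega/d(v)$. Measuring levels from either end of $V$, it suffices to observe that for $b>0$

$$\int_0^\infty\Phi\Big(-\frac{|v-b^2|}{\sigma}\Big)\frac{dv}{\sqrt v}\le2\int_0^\infty\Phi\Big(-\frac{b|t-b|}{\sigma}\Big)dt\le\frac{C\sigma}{b}.\qquad\square$$

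An arbitrary label may be very irregular. We extract step labels from it by taking level sets of its smoothed version.

**Lemma 3.3.** *Let the oval be tilted, let $\sigma>0$, and let $h$ be a label that is not almost everywhere constant. Put $a=\Phi^{-1}\circ u$ and $V_z=\{v\in V:a(v)=z\}$. Each $V_z$ is finite, so $g_z=\operatorname{sign}(a-z)$ agrees on $V\setminus V_z$ with a step label. Let $D_z$ be its defect. For every Borel set $W\subset V$,*

$$\int_{y^{-1}(W)}L\ \ge\int_W\lambda\big(v,\Phi(-|a(v)|)\big)dv\ \ge\ \sigma\int_{\mathbb R}\sum_{v\in V_z\cap W}\lambda\big(v,\Phi(-|z|)\big)\,dz.\tag{5}$$

*Furthermore,*

$$\int_V\frac{\Phi(-|a(v)|)}{d(v)}\,dv+\sigma\int_{\mathbb R}\Phi(-|z|)\sum_{v\in V_z}\frac{1}{d(v)}\,dz\le C\mathcal E(h),\tag{6}$$

$$\Phi(-|z|)\int_{D_z}w\le\mathcal E(h).\tag{7}$$

*Proof.* The function $u$ is real analytic on $\mathbb R$ and takes values in $(0,1)$. It is not constant, because Gaussian convolution is injective on bounded functions. Hence $V_z$ is finite.

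We have $\sigma u'(v)=\mathbb E[\varepsilon\mathbf 1\{h(v+\sigma\varepsilon)=1\}]$. Among events of probability $u(v)$, a half-line maximises the absolute value of this expectation. Thus $\sigma|u'|\le\Phi'(a)$, that is, $\sigma|a'|\le1$.

The first inequality in (5) is Lemma 2.1(a). For the second, multiply the integrand by $\sigma|a'|$ and substitute $z=a(v)$. Taking $W=V$ and using (3) gives (6).

On $D_z$ the two values $a(y(\pm s))$ lie on the same side of $z$. Lemma 2.1(b) then applies with $\gamma=\Phi(-|z|)$ and gives (7). □

**Theorem 3.1.** *Assume* (A1)–(A3).

(i) *Without noise, $R(0)=\mathcal D(0)$.*

(ii) *If the oval is tilted, then $R(\sigma)\sim\mathcal E^*(\sigma)\asymp\mathcal D(\sigma)\ge c\sigma$.*

(iii) *If the oval is not tilted, then $R(\sigma)\asymp\sigma^2$.*

*Proof.* (i) For $\sigma=0$, the loss of any label is the integral of $w$ over its defect. Since $M$ has a density, every label can be approximated in probability by step labels. Lemma 3.1 now gives both inequalities.

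(ii) Lemmas 3.1(ii) and 3.2 give $\mathcal E^*\le C\mathcal D$.

Conversely, a constant label has loss $\int_0^1w$, which is the cost of a single walk. For any other label, (6) and (7) provide $z\in[-1,1]$ with

$$\int_{D_z}w+\sigma\sum_{v\in V_z}\frac1{d(v)}\le C\mathcal E(h).\tag{8}$$

Lemma 3.1(i) turns $g_z$ into a route whose cost is at most the left side. Hence $\mathcal D\le C\mathcal E^*$.

Every route either contains a hop or costs at least $\int_0^1w$. So $\mathcal D\ge c\sigma$, and (2) yields $R\sim\mathcal E^*$.

(iii) The label $\operatorname{sign}(v-y(0))$ has empty defect, and $|y(s)-y(0)|\ge c\|s\|$. By Lemma 2.1(c) its loss is at most

$$C\int_{\mathbb T}\|s\|^2\Phi(-c\|s\|/\sigma)\,ds=O(\sigma^3).$$

By (2), $R\le(1+o(1))\sigma^2$. For the lower bound, reveal $M$ as well. What remains is a two-point quantisation error of $\sigma\varepsilon$, which is at least $(1-2/\pi)\sigma^2$. □

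**Remark 3.1.** *For a tilted oval it follows that $\eta^2_{\rm gen}-\theta^2\sim R(\sigma)/\operatorname{Var}(M)$. The circle used in the experiments of [5] belongs to the exceptional case* (iii). *The loss in* (ii) *arises entirely from hiding $X$ from the label: a label that sees $X$ can name the nearer branch, which leaves a residual of at most $\sigma^2$.*

## 4 Hyperbolic Billiards

Following [3], call the oval *Morse–Smale* if $F$ has periodic points and $(F^r)'\ne1$ at each of them, where $r$ is their common period. There are then finitely many periodic points. On each complementary arc, the forward and backward iterates of $F^r$ converge geometrically to the two endpoints.

**Theorem 4.1.** *Under* (A1)–(A3), *a Morse–Smale oval satisfies $R(\sigma)\asymp\sigma\log(1/\sigma)$.*

*Proof.* Each of the points $0,1,\xi_0,\xi_1$ is fixed by an involution conjugating $F$ to $F^{-1}$. If such a point were periodic, its multiplier would equal its own reciprocal, and hence would be $1$. So none of them is periodic.

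For $s\in\{0,1\}$ we have $F^{-k}(s)=-F^k(s)$. If $F^k(s)=1-s$, this gives $F^{2k}(s)=s$. If $F^k(s)=\xi_i$, then $F(\xi_i)=-\xi_i$ gives $F^{2k+1}(s)=s$. Both are impossible. Thus the closure of the orbit of $s$ contains none of the other three points. In particular the oval is tilted, and it suffices to estimate $\mathcal D$.

*Upper bound.* Take the points $0$ and $1$, together with one point in each complementary arc whose orbit avoids $\xi_0,\xi_1$. These finitely many orbits stay away from $\xi_0,\xi_1$, so every hop along them costs $O(\sigma)$.

Following such an orbit, $O(\Lambda)$ hops lead from within $\sigma$ of one end of its arc to within $\sigma$ of the other. Start along the orbit of $0$, cross the intervening arcs in this way, and finish along the orbit of $1$. The pieces are joined by boundedly many walks of length at most $2\sigma$. The total cost is $O(\sigma\Lambda)$.

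*Lower bound.* Consider a route with $n$ hops and cost at most $\sqrt\sigma$. Since $\int_Dw\ge c|D|^3$, each of the at most $n+1$ maximal runs of walks moves the current point by at most $C\sigma^{1/6}$.

Let $C_1\ge1$ be a Lipschitz constant for $F$ and $F^{-1}$. The final point $1$ lies within $C(n+1)C_1^n\sigma^{1/6}$ of the orbit of $0$. Its distance from that orbit is a positive constant, so $n\ge c\Lambda$. Each hop costs at least $c\sigma$, which completes the proof. □

## 5 Rotations and the Three-Quarters Law

### 5.1 Linearisable Ovals

**Definition 5.1.** *An oval is* linearisable*, with rotation number $\alpha\in(0,1)$, if the parametrisation of Section 2 can be chosen so that $F(s)=s+2\alpha$. A number $\alpha$ is of* Roth type *if for every $\delta>0$ there is $c_\delta>0$ with $\|q\alpha\|\ge c_\delta q^{-1-\delta}$ for all $q\ge1$. It is* badly approximable *if this also holds with $\delta=0$.*

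Almost every number is of Roth type. By the Herman–Yoccoz theorem [18], a $C^\infty$ circle diffeomorphism with such a rotation number is $C^\infty$-conjugate to the rotation.

In the conjugating coordinate, the vertical involution $\iota$ satisfies $\iota(s+2\alpha)=\iota(s)-2\alpha$. The continuous function $\iota(s)+s$ is then invariant under an irrational rotation, hence constant. After a translation, $\iota(s)=-s$. Thus *every oval whose rotation number is of Roth type is linearisable*.

In this section the oval is linearisable and carries such a parametrisation. It is tilted exactly when $\alpha\ne1/2$, and we may take $\xi_i=i-\alpha$. Each level $v\in V$ equals $y(t(v)-\alpha)$ for a unique $t(v)\in(0,1)$, and $d(v)\asymp\|t(v)\|$. A hop between $s$ and $s+2\alpha$ has $t(v)=\langle s+\alpha\rangle$.

Define

$$e_q=\operatorname{dist}(2q\alpha,\,2\mathbb Z+1),\qquad\Psi_\alpha(\nu)=\min_{q\ge0}\{q\nu+e_q^3\}\quad(\nu>0).$$

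**Lemma 5.1.** *Let a step label have distinct jumps $v_k$ and defect $D$, and put $t_k=t(v_k)$. There are $\chi_k\in\{-1,0,1\}$ such that $q=\sum_k\chi_k\ge0$ and $e_q\le|D|$. If $\alpha$ is irrational, then every cosine polynomial $\psi(t)=\sum_{j\ge0}\psi_j\cos\pi jt$ satisfies*

$$\Big|\sum_k\chi_k\psi(t_k)-q\psi_0\Big|\le|D|\sum_{j\ge1}\frac{\pi j|\psi_j|}{2|\sin\pi j\alpha|}.\tag{9}$$

*Proof.* Take the route of Lemma 3.1(i). Let $\chi_k$ be the direction of its hop at level $v_k$, or $0$ if there is no such hop. Lifted to $\mathbb R$, the route ends at an odd integer. The hops contribute $2q\alpha$ to its displacement, and the walks have total length at most $|D|$. Hence $e_q\le|D|$.

The function

$$G(s)=\sum_{j\ge1}\frac{\psi_j\sin\pi js}{2\sin\pi j\alpha}$$

vanishes at the integers and satisfies $G(t+\alpha)-G(t-\alpha)=\psi(t)-\psi_0$. Its increments along the route sum to zero. The hops contribute $\sum_k\chi_k\psi(t_k)-q\psi_0$, and the walks contribute at most $|D|\max|G'|$ in absolute value. This proves (9). If $q<0$, reverse all the signs. □

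Write $2q\alpha=m+\chi e_q$ with $m$ odd and $\chi=\pm1$. If $q\ge1$ attains the minimum in $\Psi_\alpha(\nu)$, then $m$ and $q$ are coprime, since dividing both by a common factor would lower the objective.

**Lemma 5.2.** *Let $q\ge1$ be coprime to $m$, let $e=e_q$, and let $\delta\in(0,1]$. Every subinterval of $[0,1]$ of length $\delta$ contains a number $\beta$ with the following property. There is a route made of a walk of length $\beta e$ from $0$, then $q$ hops, then a walk of length $(1-\beta)e$ to $1$. The values $t_j=t(v_j)$ of its hop levels split into* far *and* near *ones, such that $\|t_j\|\ge1/(4q)$ for the far ones and*

$$\max\Big\{\sum_{\rm far}\frac1{t_j},\ \sum_{\rm far}\frac1{1-t_j}\Big\}\le q\log q+Cq,\qquad\sum_{\rm near}\frac1{\|t_j\|}\le C_\delta\,q\log(2+qe).$$

*Proof.* Walk to $-\chi\beta e$, hop forward $q$ times, and walk to $m$. The midpoints of the hops are

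$$\frac{(2k-1)m}{2q}+\chi e\Big(\frac{2k-1}{2q}-\beta\Big),\qquad k=1,\dots,q.$$

Multiplication by $m$ permutes the odd residues modulo $4q$, taken up to sign. After reindexing we therefore have $|t_j-b_j|\le e$, where $b_j=(2j-1)/(2q)$. Call $j$ far if $\|b_j\|>2e$, and near otherwise.

For far $j$ we have $\|t_j\|\ge\|b_j\|/2\ge1/(4q)$ and $1/t_j\le1/b_j+2e/b_j^2$. The first terms sum to at most $q\log q+Cq$, and the second terms sum to $O(q)$. The same holds for $1-t_j$.

Near indices exist only if $4qe\ge1$, and their number $n_0$ is then at most $8qe$. For them $\|t_j\|\le3e$. As $\beta$ crosses the given interval, each midpoint crosses an interval of length $\delta e\le1$ at constant speed.

Discard those $\beta$ for which $\|t_j\|<\delta e/(8n_0)$ for some near $j$. This removes at most a quarter of the interval. Over the remainder, the mean of each $1/\|t_j\|$ is at most

$$\frac{8}{3\delta e}\log\frac{24n_0}{\delta}.$$

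Summing over the near indices shows that a suitable $\beta$ exists. □

**Theorem 5.1.** *Assume* (A1)–(A3), *and let the oval be linearisable with $\alpha\ne1/2$. For small $\sigma$,*

$$c\,\Psi_\alpha(\sigma)\le R(\sigma)\le C\,\Psi_\alpha\big(\sigma\log(1/\sigma)\big).$$

*If $\alpha$ is rational with reduced denominator $r$, then $R(\sigma)\asymp1$ for odd $r$ and $R(\sigma)\asymp\sigma$ for even $r$.*

*Proof.* For a non-constant label, apply Lemma 5.1 to the step label $g_z$ in (8). It gives $q\le\#V_z$ and $e_q\le|D_z|$, so $q\sigma+e_q^3\le C\mathcal E(h)$. Constant labels have loss at least $c$, while $\Psi_\alpha\le1$. This proves the lower bound.

A minimiser of $\Psi_\alpha(\sigma\Lambda)$ satisfies $q\le1/\sigma$. If $q\ge1$, Lemma 5.2 gives a route of cost at most $C(e_q^3+\sigma q\Lambda)$. If $q=0$, a single walk suffices. Theorem 3.1(ii) gives the upper bound.

For odd $r$ we have $\min_qe_q=1/r$. For even $r$ we have $e_{r/2}=0$, so Lemma 5.2 gives a fixed route without walks, of cost $O(\sigma)$. □

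**Lemma 5.3.** *If $\alpha$ is of Roth type, then $\Psi_\alpha(\nu)=\nu^{3/4+o(1)}$ as $\nu\to0$. If $\alpha$ is badly approximable, then $\Psi_\alpha(\nu)\asymp\nu^{3/4}$.*

*Proof.* The lower bounds follow from $e_q\ge\|2q\alpha\|$.

Dirichlet's theorem gives coprime integers $n,r$ with $1\le r\le\nu^{-1/4}$ and $|r\alpha-n|\le\nu^{1/4}$. The two hypotheses force $r\ge\nu^{-1/4+o(1)}$ and $r\ge c\nu^{-1/4}$, respectively.

Choose $0\le q<r$ with $\|qn/r-1/2\|\le1/(2r)$. Then $e_q=2\|q\alpha-1/2\|\le3/r$, so $\Psi_\alpha(\nu)\le r\nu+27r^{-3}$. □

### 5.2 Exact Asymptotics

Two constants enter the result. The first depends on the points with horizontal tangent, and the second on the points with vertical tangent:

$$A=\sum_{i=0}^1\frac1{|y''(\xi_i)|}\int_0^\infty\ell\big(\xi_i,\Phi(-z)\big)\,dz,\qquad B=\frac13\big(w_0^{-1/2}+w_1^{-1/2}\big)^{-2},$$

where $w_i=2p(i)y'(i)^2$. Note that $w(s)\sim w_i(s-i)^2$ as $s\to i$, and that

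$$B=\min_{0\le\beta\le1}\tfrac13\big(w_0\beta^3+w_1(1-\beta)^3\big).\tag{10}$$

**Theorem 5.2.** *Assume* (A1)–(A3), *and let the rotation number $\alpha$ be of Roth type. Then*

$$R(\sigma)\ \sim\ \Pi(\sigma):=\min_{q\ge0}\Big\{A\,q\,\sigma\log\frac1\sigma+B\,e_q^3\Big\}=\sigma^{3/4+o(1)}.$$

*If $\alpha$ is badly approximable, then $R(\sigma)\asymp(\sigma\log(1/\sigma))^{3/4}$.*

*Proof.* Since $\Pi=B\Psi_\alpha(A\sigma\Lambda/B)$, Lemma 5.3 gives the stated orders of $\Pi$. By Theorem 3.1(ii), it remains to prove $\mathcal E^*\sim\Pi$.

Put

$$k_i(z)=\frac{2\,\ell(\xi_i,\Phi(-|z|))}{|y''(\xi_i)|},\qquad\text{so that}\qquad\int_{\mathbb R}(k_0+k_1)=4A.$$

Fix $\delta\in(0,1/10)$. Choose $z_0$ with $\Phi(z_0)\ge1-\delta$ and $\int_{-z_0}^{z_0}(k_0+k_1)\ge4A(1-\delta)$. Then choose $\tau\in(0,1/4)$ so small that the intervals of radius $\tau$ about $0,1,\alpha,1-\alpha$ are disjoint and, for $i=0,1$ and all $z$,

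$$\Big|\frac{w(s)}{w_i(s-i)^2}-1\Big|\le\delta\quad(0<|s-i|\le\tau),$$

$$\Big|\frac{|t(v)-i|\,\lambda(v,\Phi(-|z|))}{k_i(z)}-1\Big|\le\delta\quad(|t(v)-i|\le2\tau).\tag{11}$$

The last requirement can be met because $|y'(\xi_i\pm t)|\sim|y''(\xi_i)|t$, and $\ell(s,\omega)/\ell(\xi_i,\omega)\to1$ uniformly in $\omega\in(0,1]$ as $s\to\xi_i$. From now on, constants may depend on $\delta,z_0,\tau$, except in the expression $O(\delta)$.

*Upper bound.* Let $q$ attain $\Pi$, and put $e=e_q$. Then $1\le q\le\sigma^{-1/4-o(1)}$ and $e\le\sigma^{1/4-o(1)}$. Apply Lemma 5.2 with $\beta$ within $\delta$ of the minimiser in (10), and let $g$ be the associated step label. By Lemma 3.1(ii),

$$\int_Dw\le(1+O(\delta))Be^3.$$

We now sum the terms $J(v_j)$ of Lemma 3.2. The near levels contribute $O(\sigma q\log(2+qe))$. The far levels with $\|t_j\|>\tau$ contribute $O(\sigma q)$. Both amounts are $o(\sigma q\Lambda)$.

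Consider a far level with $|t_j-i|\le\tau$. Since $|t_j-i|\ge\sigma^{1/4+o(1)}$, on the window $|v-v_j|\le\sigma^{3/4}$ we have $|t(v)-i|\sim|t_j-i|$, uniformly in $j$. The rest of the integral defining $J(v_j)$ is $O(\Phi(-\sigma^{-1/4}))=o(\sigma)$. By (11),

$$J(v_j)\le(1+\delta+o(1))\frac{\sigma}{|t_j-i|}\int_{\mathbb R}k_i.$$

These levels therefore contribute at most $(1+\delta+o(1))\,4A\sigma(q\log q+Cq)$. As $4\log q\le(1+o(1))\Lambda$, we obtain

$$\mathcal E(g)\le(1+O(\delta)+o(1))\Pi.$$

*Lower bound: a common value of $q$.* It suffices to consider labels with $\mathcal E=\mathcal E(h)\le\Pi$. For small $\sigma$ they are not almost everywhere constant. All estimates below are uniform in such $h$ and in $|z|\le z_0$.

Apply Lemma 5.1 to $g_z$, obtaining an integer $q(z)$. By (7),

$$e_{q(z)}\le|D_z|\le C\mathcal E^{1/3}\le\sigma^{1/4-o(1)}.$$

The Roth condition then gives $q(z)\ge\sigma^{-1/4+o(1)}$. Let $q$ be the least of the integers $q(z)$ for $|z|\le z_0$. We find the two terms of $\Pi$ on disjoint parts of $(0,1)$.

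*Lower bound: the horizontal tangents.* Let $N=\lfloor\sigma^{-1/4+\delta}\rfloor$ and $N_0=\lfloor\Lambda\rfloor$. We use the non-negative test function

$$\psi(t)=\sum_{N_0<n\le N}\frac{\sin^2(n\pi t/2)}{n^2\sin^2(\pi t/2)}=\sum_{N_0<n\le N}\frac1n\Big(1+2\sum_{j=1}^{n-1}\big(1-\tfrac jn\big)\cos\pi jt\Big).$$

Its coefficients satisfy $\psi_0=(\frac14-\delta+o(1))\Lambda$ and $j|\psi_j|\le2N$.

The identity $\sum_{n\ge1}n^{-2}\sin^2nx=x(\pi-x)/2$ on $[0,\pi]$ and the inequality $\sin^2x\ge x^2(1-x^2/3)$ give $\psi(t)\le1/t$ on $(0,1/2]$. Since $\sin(\pi t/2)\ge t$ on $[0,1]$, we also have $\psi(t)\le1/(N_0\tau^2)$ on $[\tau,1]$.

The points $j\alpha$, $0\le j\le N$, are $N^{-1-o(1)}$-separated modulo $1$. Hence $\sum_{j=1}^N\|j\alpha\|^{-1}\le N^{1+o(1)}$, and the right side of (9) is at most

$$|D_z|N^{2+o(1)}\le\sigma^{-1/4+2\delta-o(1)}=o(q).$$

Let $W_i=\{v\in V:|t(v)-i|\le\tau\}$. Applying (9) to $\psi(t)$ and to $\psi(1-t)$ gives, for $i=0,1$,

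$$\sum_{v\in V_z\cap W_i}\frac1{|t(v)-i|}\ge\Big(\frac14-\delta-o(1)\Big)q\Lambda-\frac{\#V_z}{N_0\tau^2}.$$

Insert this bound and (11) into (5), keeping only $|z|\le z_0$. By (6) we have $\sigma\int k_i(z)\,\#V_z\,dz\le C\mathcal E$, so the subtracted term contributes $o(\mathcal E)$.

The sets $y^{-1}(W_0)$ and $y^{-1}(W_1)$ fold isometrically into the intervals of radius $\tau$ about $\alpha$ and $1-\alpha$. If $U'$ is the union of these two intervals, then

$$\int_{U'}L\ge(1-\delta)^2(1-4\delta-o(1))\,A\sigma\Lambda q-o(\mathcal E).\tag{12}$$

*Lower bound: the vertical tangents.* Fix $z\in[-z_0,z_0]$ with $q(z)=q$, and put $U=(0,\tau)\cup(1-\tau,1)$. Let $D^*$ be the set of $s\in(0,1)$ for which the two values $a(y(\pm s))$ are both above $z_0$ or both below $-z_0$.

At a point of $D_z\setminus D^*$, at least one of the two values lies in $[-z_0,z_0]$. The first term of (6) therefore gives $|D_z\setminus D^*|\le C\mathcal E$.

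On $D^*$ we have $L\ge(1-\delta)w$ by Lemma 2.1(b). Since $w$ is bounded away from zero on $(0,1)\setminus U$, it follows that $|D^*\setminus U|\le C\mathcal E$. Hence

$$|D^*\cap U|\ge e_q-C\mathcal E.$$

By the choice of $\tau$ and by (10), every Borel set $S\subset U$ satisfies $\int_Sw\ge(1-\delta)B|S|^3$. As $e_q\to0$, we conclude that

$$\int_UL\ge(1-\delta)^2B\,(e_q-C\mathcal E)_+^3\ge(1-\delta)^2Be_q^3-o(\mathcal E).\tag{13}$$

The sets $U$ and $U'$ are disjoint. Adding (12) and (13) gives

$$(1+o(1))\mathcal E\ge(1-\delta)^2(1-5\delta)\Pi.$$

Letting $\delta\to0$ in the upper and lower bounds completes the proof. □

**Remark 5.1.** *The exponent comes from a balance of two costs. A label with $q$ jumps pays about $\sigma q\log q$ for noise crossing them; the logarithm is due to the crowding of the jumps near the extreme heights. The label typically fails on a set of length about $1/q$. That set can be placed where the branches meet, at a cost of about $q^{-3}$.*

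## 6 Ellipses

For $\alpha\in(0,1)$, the *uniform ellipse* is

$$x(s)=\cos\pi s,\qquad y(s)=\cos\pi(s+\alpha),\qquad p\equiv\tfrac12.$$

It is linearisable with rotation number $\alpha$, and $\rho=\operatorname{Corr}(X,M)=\cos\pi\alpha$. Direct substitution gives $\operatorname{Var}(M)=1/2$ and

$$w(s)=(1-\rho^2)\sin^2\pi s,\qquad A=\frac{4\kappa}{\pi^2}(1-\rho^2)^2,\qquad B=\frac{\pi^2}{12}(1-\rho^2).\tag{14}$$

Also $|T_q(\rho)|=\sin(\pi e_q/2)$, which is asymptotic to $\pi e_q/2$ as $e_q\to0$. Theorem 5.2 and Remark 3.1 therefore prove formula (1) for every $\alpha$ of Roth type.

### 6.1 The Noise-Free Supremum

**Proposition 6.1.** *For the uniform ellipse with $\sigma=0$ we have $\eta^2_{\rm gen}=1$. If $\alpha$ is rational with odd reduced denominator $r$, then*

$$\theta^2=1-(1-\rho^2)\Big(\frac1r-\frac1\pi\sin\frac\pi r\Big).$$

*For every other $\alpha$ we have $\theta^2=1$.*

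*Proof.* Let $e=\inf_qe_q$. It equals $1/r$ in the first case and $0$ otherwise. By Lemma 5.1, every step label has $|D|\ge e$. Since $w$ increases with $\|s\|$, the loss of the label is at least $2\int_0^{e/2}w$.

Conversely, the route in the proof of Lemma 5.2 with $\beta=1/2$ costs $2\int_0^{e_q/2}w$. If one of its levels lies on $\partial V$, shift the hops by an arbitrarily small amount. By Theorem 3.1(i) and its proof, $R(0)=2\int_0^{e/2}w$, and (14) gives the formula. □

For example, $\rho=1/2$ gives $\theta^2=3/4+3\sqrt3/(8\pi)\approx0.957$. As a function of $\rho$, the noise-free supremum is discontinuous on a dense set.

### 6.2 A Limit Law

Let $\mathcal S$ be the set of integer column vectors $(m,q)^\top$ with $m$ odd. It is preserved by the group $\Gamma(2)$ of matrices in $\mathrm{SL}_2(\mathbb Z)$ that are congruent to the identity modulo $2$. Hence

$$\Xi(g)=\min_{\zeta\in g\mathcal S}\big(|\zeta_1|^3+|\zeta_2|\big)$$

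is a continuous positive function on $\mathrm{SL}_2(\mathbb R)/\Gamma(2)$. We regard $\Xi$ as a random variable under the Haar probability measure. Since $\Xi(\operatorname{diag}(b,1/b))=b^3$, it falls in every open subinterval of $(0,\infty)$ with positive probability.

**Theorem 6.1.** *For uniform ellipses put*

$$Q(\rho,\sigma)=\frac{\eta^2_{\rm gen}-\theta^2}{(1-\rho^2)^{7/4}\,(\sigma\log(1/\sigma))^{3/4}}.$$

*If $\rho$ has any absolutely continuous law on $(-1,1)$, then*

$$Q(\rho,\sigma)\xrightarrow{d}\frac4\pi\Big(\frac{\kappa^3}{3}\Big)^{1/4}\,\Xi.$$

*For almost every fixed $\rho$, the lower limit of $Q(\rho,\sigma)$ as $\sigma\to0$ is $0$ and the upper limit is $\infty$.*

*Proof.* By the definition of $\Psi_\alpha$,

$$\nu^{-3/4}\Psi_\alpha(\nu)=\Xi(g_{\alpha,\nu}),\qquad g_{\alpha,\nu}=\begin{pmatrix}\nu^{-1/4}&0\\0&\nu^{1/4}\end{pmatrix}\begin{pmatrix}1&-2\alpha\\0&1\end{pmatrix}.$$

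The equidistribution theorem for expanding horocycles [9, Section 5] (see also [13]) states the following. If $\alpha$ has an absolutely continuous law, then the law of $g_{\alpha,\nu}\Gamma(2)$ converges weakly to Haar measure as $\nu\to0$. Thus $\nu^{-3/4}\Psi_\alpha(\nu)\xrightarrow{d}\Xi$.

We need this for $\nu=(A/B)\sigma\Lambda$, where $A/B$ is a continuous positive function of $\alpha$. For $k\ge1$ we have $\Psi_\alpha(\nu)\le\Psi_\alpha(k\nu)\le k\Psi_\alpha(\nu)$. Partition $(0,1)$ into countably many intervals on each of which $A/B$ varies by a factor of at most $k$. Apply the convergence conditionally on each interval, and let $k\downarrow1$. This gives

$$\frac{\Pi(\sigma)}{A^{3/4}B^{1/4}(\sigma\Lambda)^{3/4}}\xrightarrow{d}\Xi.$$

Almost surely $\alpha$ is of Roth type, and then $\eta^2_{\rm gen}-\theta^2\sim2\Pi$. By (14),

$$2A^{3/4}B^{1/4}=\frac4\pi\Big(\frac{\kappa^3}3\Big)^{1/4}(1-\rho^2)^{7/4},$$

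which proves the first claim.

Suppose that for some $n$ the set of $\alpha$ with $\nu^{-3/4}\Psi_\alpha(\nu)\le n$ for all $\nu\le1/n$ had positive measure. Taking $\alpha$ uniform on this set would contradict $\mathbb P(\Xi>n)>0$. So the upper limit is infinite for almost every $\alpha$. The same argument with $\mathbb P(\Xi<1/n)>0$ shows that the lower limit is zero. □

## 7 Conclusions and Future Work

On a tilted oval with small Gaussian noise, the two-label supremum leaves a residual of larger order than the latent-branch DBCC. The latter depends only on the noise level and the variance of the response. The former also depends on the dynamics of the chords of the curve. On uniform ellipses it depends on the arithmetic of $\arccos(\rho)/\pi$, and almost every such ellipse follows the three-quarters law (1). These statements concern the population coefficients, and not the mixture estimator of [5].

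Two questions remain. Theorem 3.1 covers every oval, but we have evaluated its route cost only for Morse–Smale and linearisable ovals, and for irrational rotation numbers outside the Roth class only up to a logarithmic factor. We have also allowed exactly as many labels as there are branches. It would be useful to know the least number of labels that restores a residual of order $\sigma^2$, and how that number depends on the curve.
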